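# A Devil's Staircase in the Dubins Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a shortest curvature-constrained path through a periodic set of points must be periodic. It need not be, even for two parallel rows of equally spaced points whose separation is an arbitrarily large multiple of the turning radius. As one row slides along the other, the optimal visiting order passes through infinitely many periodic patterns and a continuum of Sturmian ones. The frequency of the pattern is a devil's staircase: it has a plateau at every rational value and increases only on a Cantor set of Hausdorff dimension zero. The same law governs the turns of a shortest path which follows a zigzag in the prescribed order, for every edge length greater than four turning radii. We also obtain pairs of concentric regular polygons whose shortest Dubins tours have no rotational symmetry.

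## 1. Introduction

The Dubins traveling salesman problem (DTSP) asks for a shortest closed curve of curvature at most $1$ through finitely many points in the plane. We also consider its open version, in which the endpoints and the end headings are free. A solution chooses an order for the points and a heading at each of them. Throughout, consecutive points are more than $4$ apart.

For a prescribed order, Goaoc, Kim and Lazard [5] reduced the problem to a family of convex problems, whose number is exponential in the number of sharp turns. Sadeghi and Smith [11] studied the case of three points. Kirszenblat, Ayala and Rubinstein [8] model the tour as an elastic band running between pairs of disks. Their method makes two discrete searches. One runs over orders which are nearly optimal for the euclidean problem (ETSP). The other runs over *flips*, at which the path turns the long way round a sharp corner.

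These works treat the outcome of the discrete choices as something to be found by enumeration. We ask what the outcome is when the same choice is presented many times in succession. Is the best sequence of choices periodic? We have not found this question in the literature. We prove three results.

1. For two parallel rows of points, visited in any order, the frequency with which a shortest path reverses a pair of points is a complete devil's staircase in the offset between the rows. At irrational frequencies the limiting order is Sturmian, and hence not periodic (Theorem 7.1).
2. The same holds for the flips of a shortest path along a zigzag, as a function of the angle of the zigzag (Theorem 7.1).
3. For two concentric regular $N$-gons, every number $K\le N/2$ of reversed pairs is optimal for a suitable offset. These pairs are always spread as evenly as possible (Theorem 5.1).

The strategy comes from Aubry–Mather theory. From it we take the principle that two minimisers cannot cross twice [1] and the use of the mean action [9]. Evenly spread minimisers and devil's staircases are known for lattice gases [2, 7], and averaging over mechanical words appears in Hajek's work on queues [6]. Shi and Xue [12] proved completeness of the staircase, with an exceptional set of dimension zero, for twist maps whose minimisers are uniformly hyperbolic. We cannot quote these results here, because our cost includes a choice of order and depends nonlinearly on the parameter.

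Sections 2 and 3 derive a formula for the length of a Dubins curve and use it to splice two paths. Section 4 introduces the point sets, and Section 5 shows that the optimal choices are evenly spread. Section 6 studies the mean length, from which Section 7 obtains the staircase. Section 8 treats arbitrary periodic sequences.

## 2. Computing the length of a Dubins curve

We use the following classical fact. Two directed points at distance $d>4$ are joined by a shortest curve of curvature at most $1$. Every such curve has type $CSC$, that is, it consists of an arc of a unit circle, a segment and another such arc, where the arcs may vanish [3, 5, 13].

Measure angles at the first point in one sense of rotation and angles at the second point in the opposite sense. Let $a$ be the angle from the initial heading to the chord, and $b$ the angle from the chord to the final heading. The headings determine $a$ and $b$ modulo $2\pi$, and we call a choice of real values a *lift*. Let $\eta$ be the angle from the chord to the segment, in the sense used at the first point. The signed angles of the arcs are then $\alpha_1=a+\eta$ and $\alpha_2=b+\eta$ for some lift.

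Put $g(\alpha)=|\alpha|-\sin|\alpha|$. Let $f=g$ on $[-\pi,\pi]$, and let $f(\alpha)=2|\alpha|-\pi$ elsewhere. Both functions are $C^2$, the function $f$ is convex, and $f\ge g$. For $\varphi\in\{f,g\}$ define
$$\Phi_\varphi(\eta)=d\cos\eta+\varphi(a+\eta)+\varphi(b+\eta),\qquad \ell_\varphi(a,b)=\max_{|\eta|\le\pi/2}\Phi_\varphi(\eta).$$

**Lemma 2.1.** *The function $\Phi_\varphi$ has exactly one critical point $\eta$ in $[-\pi/2,\pi/2]$, and it is a nondegenerate interior maximum. The derivatives of $\ell_\varphi$ in $a$, $b$ and $d$ are $\varphi'(\alpha_1)$, $\varphi'(\alpha_2)$ and $\cos\eta$. The $CSC$ curves joining the directed points, with arcs of any length, correspond to the lifts $(a,b)$. Each has length $\ell_g(a,b)$ and a segment of positive length.*

*Proof.* Write $y_j=\varphi'(\alpha_j)$ and $w_j=\varphi''(\alpha_j)$. Then $|y_j|\le2$ and $w_j^2=|y_j|(2-|y_j|)\le1$. Hence, for all real $\alpha_1,\alpha_2$ and for $j=1,2$,
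$$d^2-(y_1+y_2)^2\ \ge\ d^2-16+(2-|y_j|)(6+|y_j|)\ \ge\ d^2-16+4w_j^2\ \ge\ (d^2-12)w_j^2. \tag{2.1}$$
Put $s=-\Phi_\varphi''(\eta)$. At a critical point,
$$d\sin\eta=y_1+y_2,\qquad d\cos\eta=w_1+s+w_2. \tag{2.2}$$
By (2.1), $|d\cos\eta|>|w_1|+|w_2|$, so $s$ is nonzero and has the sign of $\cos\eta$. Also $\Phi_\varphi'(-\pi/2)>0>\Phi_\varphi'(\pi/2)$. This proves the first assertion. The second follows from the implicit function theorem.

For $\varphi=g$, equations (2.2) say that the arcs $\alpha_1,\alpha_2$ and a segment of length $s$ span the chord. They are the components of this condition across and along the segment. As $s\ge0$ forces $\cos\eta>0$, every $CSC$ curve arises from the critical point above for some lift. Its length is $|\alpha_1|+s+|\alpha_2|=\Phi_g(\eta)$. ∎

Write $\ell=\ell_f$, and let $L$ be the length of a shortest curve. Then $L$ is the minimum of $\ell_g$ over all lifts. Since $\ell_g(a,b)\ge d+g(a)+g(b)$, only finitely many lifts matter locally. Thus $L$ is locally Lipschitz in the directed points. Using $f(3\pi/2)=2\pi$ and $|f'|\le2$, we also obtain, for every lift,
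$$d\le L\le d+4\pi,\qquad L\le\ell(a,b)=d+f(a)+f(b)+O(1/d). \tag{2.3}$$

Call a $CSC$ curve, or its lift, *regular* if both arcs are shorter than $\pi$. A regular curve has length $\ell(a,b)$, because $\Phi_f$ and $\Phi_g$ then share their critical point.

**Lemma 2.2.** *If $(a,b)$ is regular, then $a,b\in(-\pi,\pi)$. If moreover $(a'-a)(b'-b)>0$, then*
$$\ell(a,b')+\ell(a',b)<\ell(a,b)+\ell(a',b').$$

*Proof.* For the first claim it suffices by symmetry to show that $a=\alpha_1-\eta<\pi$. This is clear unless $\eta<0<\alpha_1$. In that case (2.2) gives $d|\sin\eta|\le1+\cos\alpha_1\le\pi-\alpha_1$, so $|\eta|\le\frac\pi8(\pi-\alpha_1)$, which suffices.

Differentiating the first equation of (2.2) gives $\partial\eta/\partial b=w_2/s$. Therefore $\ell_{ab}=w_1w_2/s\ge0$ everywhere. The map $(a,b)\mapsto(\alpha_1,\alpha_2)$ has Jacobian determinant $1+(w_1+w_2)/s>0$. Hence $\ell_{ab}>0$ on a dense open subset of a neighbourhood of any regular lift. Integrate over the rectangle with opposite corners $(a,b)$ and $(a',b')$. ∎

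*Remark.* In the mechanical model of [8], the number $|g'(\alpha_j)|$ is the magnitude of the torque on the $j$th disk. Second derivatives of the length of a $CSC$ curve were computed in [5].

For open paths with free ends, the next statement is due to Goaoc, Kim and Lazard [5]. We prove the local form that we need.

**Proposition 2.3.** *Suppose that a path through $\mathbf x_{i-1},\mathbf x_i,\mathbf x_{i+1}$ is shortest for its headings at the two outer points. Then its two arcs at $\mathbf x_i$ have the same signed angle and are shorter than $\pi$. At a free end of a shortest path, the arc vanishes.*

*Proof.* All arcs are shorter than $2\pi$. At a free end, Lemma 2.1 gives $g'(\alpha)=0$, so $\alpha=0$. At $\mathbf x_i$, it gives $g'(\alpha)=g'(\alpha')$ for the incoming and outgoing arcs. If both are shorter than $\pi$, they are equal. Otherwise they turn the same way, say left, and either $\alpha=\alpha'>\pi$ or $\alpha+\alpha'=2\pi$. In both cases the path runs round a full circle through $\mathbf x_i$. Let $\gamma_0$ be the path with this circle deleted.

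*Case 1: $\alpha=\alpha'>\pi$.* Slide the circle backwards from the end of the incoming segment, keeping it tangent to $\gamma_0$ on the left. The distance from its centre to $\mathbf x_i$ starts at $1$ and initially decreases, since $\sin\alpha<0$. It exceeds $3$ when the point of tangency reaches $\mathbf x_{i-1}$. So the circle passes through $\mathbf x_i$ again at an intermediate position. Inserting it there gives another shortest path. Its part from $\mathbf x_i$ to $\mathbf x_{i+1}$ contains two segments separated by an arc of length $2\alpha-2\pi>0$. This part is not of type $CSC$, a contradiction.

*Case 2: $\alpha+\alpha'=2\pi$.* Both segments lie on one line, which we take as the positively directed horizontal axis. We may assume $\mathbf x_i=(0,h)$, where $h=1-\cos\alpha\in(0,2]$. Let the arc leaving $\mathbf x_{i-1}$ have anticlockwise angle $\sigma$ and end at $(-e,0)$. Then $e>\sin\alpha\ge-\sqrt{h(2-h)}$. The centre $(-e,\pm1)$ of that arc is more than $3$ from $\mathbf x_i$, so $e^2>(2-h)(4+h)\ge h(2-h)$. Thus $e>0$. If $\sigma\ge0$, the centre is $(-e,1)$, and so $e>\sqrt8$.

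We join $\mathbf x_{i-1}$ to $\mathbf x_i$, arriving with heading $(1,0)$, by a curve shorter than $|\sigma|+e+\pi$. In terms of the direction $\zeta$ of its segment, the function $\Phi_g$ for this connection is
$$\Psi(\zeta)=(e+\sin|\sigma|)\cos\zeta+(h-g'(\sigma))\sin\zeta+g(\sigma+\zeta)+g(\zeta).$$
For $0\le\zeta\le\pi/2$, the addition formula reduces this to
$$\Psi(\zeta)=|\sigma|+e\cos\zeta+h\sin\zeta+2g(\xi),\qquad \xi=\min\{\zeta,\max\{\sigma+\zeta,0\}\}.$$
We have $\Psi'(0)=h>0$. Also $\Psi'(\pi/2)<0$, as follows.

- If $\sigma\ge0$, then $\Psi'(\pi/2)=2-e$.
- If $\sigma\le-\pi/2$, then $\Psi'(\pi/2)=-e$.
- Otherwise $\Psi'(\pi/2)=2-e-2\sin|\sigma|$. Here the chord has vertical component less than $3$, so its horizontal component $e+\sin|\sigma|$ exceeds $\sqrt7$.

Thus $\Psi$ has an interior maximum. By (2.2), this gives a curve of length less than $|\sigma|+e+2+2g(\pi/2)=|\sigma|+e+\pi$.

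Apply the same construction to the outgoing half, reversed and reflected. The two new curves form a path shorter than the length of $\gamma_0$ plus $2\pi$, a contradiction. ∎

## 3. Splicing two paths

Consider a sequence of points $\mathbf x_i$ with $d_i=|\mathbf x_{i+1}-\mathbf x_i|>4$. Measure angles at $\mathbf x_i$ anticlockwise if $i$ is even and clockwise if $i$ is odd. Let $t_i$ be a chosen real value of the angle from the incoming chord to the outgoing chord.

A path is *in equilibrium* if all its curves are regular and the two arcs at each interior point $\mathbf x_i$ have the same angle $\alpha_i$. Denote the lift of its $i$th curve by $(a_i,b_{i+1})$ and the corresponding critical point by $\eta_i$. At each interior point,
$$\tau_i:=a_i+b_i=t_i-2\pi\nu_i$$
for an integer $\nu_i$, the *flip number*. When $|t_i|<\pi$, the path is flipped at $\mathbf x_i$ exactly if $\nu_i\ne0$.

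**Lemma 3.1.** *Let $\gamma,\gamma'$ be paths in equilibrium through $\mathbf x_j,\dots,\mathbf x_k$, where $j<k$. Suppose that $\tau_i=\tau_i'$ for $j<i<k$, and that $(a_j'-a_j)(b_k'-b_k)>0$. Then there are two paths through these points whose total length is strictly less than that of $\gamma$ and $\gamma'$. One starts with the heading of $\gamma$ and ends with that of $\gamma'$, and the other does the opposite.*

*Proof.* We may assume that $a_j'>a_j$ and $b_k'>b_k$. Let $i>j$ be the least index with $b_i'\ge b_i$. Then $a_{i-1}'>a_{i-1}$, either because $i-1=j$ or because $\tau_{i-1}=\tau'_{i-1}$.

If $b_i'>b_i$, exchange the two paths on the edge $\mathbf x_{i-1}\mathbf x_i$. The total length decreases by Lemma 2.2 and (2.3).

If $b_i'=b_i$, then $i<k$ and the paths have the same heading at $\mathbf x_i$. Moreover $\alpha_i\ne\alpha_i'$. Otherwise $\eta_{i-1}=\alpha_i-b_i$ would be the same for both paths, and by (2.2) so would $\alpha_{i-1}$ and $a_{i-1}$. Exchange the paths at $\mathbf x_i$. This preserves the total length and produces unequal arcs at $\mathbf x_i$. By Proposition 2.3, the new paths can be shortened between $\mathbf x_{i-1}$ and $\mathbf x_{i+1}$. ∎

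We call this operation a *splice*.

## 4. The zigzag, the ladder and the ring

Each of our point sets depends on a parameter $\lambda$ in an interval $J$ and is divided into congruent *cells*. The discrete choices of a path are recorded by a *word* $\varepsilon$, with a letter $\varepsilon_k\in\{0,1\}$ for each cell.

**The zigzag.** Fix $d>4$. For $\lambda\in J=[0,2\pi]$, put
$$\mathbf x_k=\Big(kd\cos\tfrac\lambda2,\ (-1)^{k+1}\tfrac d2\sin\tfrac\lambda2\Big).$$
Then $d_k=d$, and we take $t_k=\lambda$. The points must be visited in order. Each point is a cell, and a glide reflection carries each cell to the next. At interior points of a path in equilibrium, put $\varepsilon_k=\nu_k$. This is $0$ or $1$, because $|\tau_k|<2\pi$ by Lemma 2.2. All words, and all paths through the points in order, are called *admissible*.

**The ladder.** Fix a large scale $S$. For $\lambda\in J=[-40,40]$, put
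$$D_k=(5Sk,\,0),\qquad U_k=(5Sk+S-\lambda,\,3S).$$
These points may be visited in any order. The $k$th cell is the *rung* $D_kU_k$. We call $D_kD_{k+1}$, $U_kU_{k+1}$ and $U_kD_{k+1}$ *links*. Rungs have length $\sqrt{10}\,S+O(1)$, links have length $5S+O(1)$, and all other distances exceed $6S$.

For a path which visits the rungs in increasing order, put $\varepsilon_k=0$ if $D_k$ precedes $U_k$. Otherwise put $\varepsilon_k=1$ and call the rung *reversed*. The path and its word are *admissible* if the word does not contain $11$. Equivalently, the path uses only rungs and links.

**The ring.** Put $R=5SN/2\pi$ and apply the map $(x,y)\mapsto(R+y)(\sin(x/R),\cos(x/R))$ to the ladder. The image is the vertex set of two concentric regular $N$-gons. Words are now cyclic. We take $N\ge N_0(S)$, so large that lengths and angles among neighbouring rungs change by at most $1/S$, and that pairs other than rungs and links remain more than $6S$ apart.

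From now on, $S$ exceeds a sufficiently large absolute constant. The implied constants in this section are absolute.

**Lemma 4.1.** *Up to reversal, every shortest path through the points of finitely many consecutive rungs of the ladder is admissible. So is every shortest tour of the ring.*

*Proof.* Call an edge *long* if it is neither a rung nor a link. Let $B$ be the number of long edges used plus the number of rungs not used as edges. If $B=0$, the conclusion holds. Suppose that $B\ge1$.

Delete the long edges and all edges which meet an unused rung. At most $4B$ edges are deleted. Apart from isolated points, at most $4B+1$ pieces remain, and each runs monotonically through consecutive rungs. Direct each piece forwards. Give the letter $0$ to every unused rung and to the first rung of every piece. Then join everything in order. The result is admissible, and all but $O(B)$ of its curves may be retained from the old path.

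Assign nominal lengths $\sqrt{10}\,S$, $5S$ and $6S$ to rungs, links and long edges. The number of edges is unchanged, so the nominal total has fallen by at least $BS$. By (2.3), each new curve exceeds its nominal length by at most $O(1)$, and each discarded curve falls short of its nominal length by at most $O(1)$. The true length has therefore fallen by at least $B(S-O(1))>0$, a contradiction. ∎

By an *optimal path* we mean any of the following:

- a shortest path through finitely many consecutive cells;
- a shortest tour of the ring;
- a bi-infinite admissible path which cannot be shortened by an admissible change in finitely many cells.

We direct all of them forwards. By Proposition 2.3, they are in equilibrium.

We shall use the following compactness property of the ladder and the zigzag. Take optimal paths whose parameters converge and whose ranges of cells exhaust $\mathbb Z$. Along a subsequence, the orders and headings converge pointwise. The limit is optimal, because $L$ is continuous. The words converge as well. For the zigzag, this holds because the limiting angles $a_k,b_k$ lie in the open interval $(-\pi,\pi)$. In particular, bi-infinite optimal paths exist.

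In the ladder and the ring, number the points of cell $k$ as $\mathbf x_{2k},\mathbf x_{2k+1}$ in the order visited, and take $t_i\in(-\pi,\pi)$. Put $\vartheta=\arctan3$. Up to an error $O(1/S)$,
$$t_i=\begin{cases}\vartheta-\pi&\text{if }\mathbf x_i\text{ lies on a reversed rung},\\ \vartheta&\text{if the link at }\mathbf x_i\text{ leads to a reversed rung},\\ \pi-\vartheta&\text{otherwise}.\end{cases} \tag{4.1}$$

**Lemma 4.2.** *At every interior point of an optimal path in the ladder or the ring, $\tau_i=t_i$, and both $a_i$ and $b_i$ equal $t_i/2+O(1/S)$.*

*Proof.* If $\tau_i\ne t_i$, then $|\tau_i|\ge\pi+\vartheta-O(1/S)$. Change the heading so that $a_i=b_i=t_i/2$. By (2.3) and convexity, this saves at least $2f(\tau_i/2)-2f(t_i/2)-O(1/S)>0$. Hence $\tau_i=t_i$. Finally, $a_i-b_i=\eta_{i-1}-\eta_i=O(1/S)$ by (2.2). ∎

Given two words $\varepsilon,\varepsilon'$, list the nonzero terms of $\varepsilon'-\varepsilon$ in order. A *repeat* is a pair of successive terms of this list with the same sign. For the ring, the list is cyclic.

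**Proposition 4.3.** *The words of two optimal paths in the same zigzag, ladder or ring have at most one repeat on their common range.*

*Proof.* We first show that a repeat at cells $j<k$ permits a splice between these cells. We may assume that $\varepsilon_j'=\varepsilon_k'=1$ and $\varepsilon_j=\varepsilon_k=0$. The words agree strictly between $j$ and $k$.

In the zigzag, $(a_j'-a_j)+(b_j'-b_j)=-2\pi$. Each bracket exceeds $-2\pi$ by Lemma 2.2, so both are negative. The same holds at $k$, and Lemma 3.1 applies.

In the ladder and the ring, admissibility gives $k\ge j+2$, and both words have the letter $0$ at $j+1$ and at $k-1$. The paths therefore visit the same sequence of points from $D_{j+1}$ to $U_{k-1}$. By Lemma 4.2, they have the same $\tau_i$ at its interior points. By (4.1), both $a'-a$ at $D_{j+1}$ and $b'-b$ at $U_{k-1}$ equal $\vartheta-\pi/2+O(1/S)<0$. Again Lemma 3.1 applies.

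Suppose there are two repeats. Their splices involve disjoint sets of edges. Performing both exchanges the parts of the paths which lie between them. Each path remains admissible, visits the same points, and changes in finitely many cells. The total length decreases, so one of the paths was not optimal. ∎

**Lemma 4.4.** *Consider a bi-infinite optimal path in the ladder or a shortest tour of the ring. If $\lambda\le-35$, its word contains no $1$. If $\lambda\ge35$, its word contains $00$ at most once.*

*Proof.* We have
$$2|U_kD_{k+1}|-|D_kD_{k+1}|-|U_kU_{k+1}|=8\lambda/5+O(1/S).$$
Replacing $010$ by $000$ requires three new curves. By (2.3), the length changes by at most $8\lambda/5+12\pi+O(1/S)$. This is negative for $\lambda\le-35$.

If $00$ occurs twice, two closest occurrences form a block $00(10)^m0$. Replace it by $0(10)^{m+1}$. To do so, move the part of the path belonging to the inner block $0(10)^m$ back by one cell, and reconnect it using four new curves. The length changes by at most $-8\lambda/5+16\pi+O(1/S)$. This is negative for $\lambda\ge35$. ∎

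## 5. Counting the reversals and flips

Write $W_k(j)=\varepsilon_{j+1}+\dots+\varepsilon_{j+k}$. Its increments in $j$ are $\varepsilon_{j+k}-\varepsilon_j$. A shift of an optimal path is optimal, so by Proposition 4.3 these increments have at most one repeat.

**Theorem 5.1.** *Let $S$ be sufficiently large and let $N\ge N_0(S)$.*

1. *If a shortest Dubins tour of the ring reverses $K$ rungs, then any $k$ consecutive rungs include $\lfloor kK/N\rfloor$ or $\lceil kK/N\rceil$ reversed ones.*
2. *For every integer $0\le K\le N/2$, there is a nonempty open interval of values of $\lambda$ for which every shortest tour reverses exactly $K$ rungs.*

*In particular, if $K$ is coprime to $N$, no nontrivial rotation of the ring preserves any of these tours.*

*Proof.* Suppose that two values of $W_k$ differ by at least $2$. Going round the ring, its increments would have a positive repeat and a negative repeat. Hence $W_k$ takes at most two adjacent values. Its mean is $kK/N$, which proves (1).

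Let $J_K$ be the closed set of parameters for which some shortest tour reverses $K$ rungs. Two cyclic words whose sums differ by at least $2$ have at least two repeats. Thus $J_K\cap J_{K'}=\emptyset$ whenever $|K-K'|\ge2$.

An admissible cyclic word with sum $K$ contains $00$ exactly $N-2K$ times. So Lemma 4.4 proves (2) for $K=0$ and $K=\lfloor N/2\rfloor$. For any intermediate $K$, the sets $\bigcup_{K'<K}J_{K'}$ and $\bigcup_{K'>K}J_{K'}$ are closed, disjoint and nonempty. They cannot cover the interval $J$, and their complement contains the required interval.

Finally, the order of a rotation preserving the word divides both $K$ and $N$. ∎

*Remark.* The euclidean length of an admissible order is an affine function of $K$. It does not depend on where the reversals occur. Exponentially many euclidean ties also arise in a construction of Dumitrescu et al. [4]. The bounding procedure of [8] raises its lower bound past each euclidean length that it finds. To be certain of finding the optimum on a ring, it would have to enumerate ties.

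For the rest of this section and the next two, we consider the ladder and the zigzag. Put $v_*=1/2$ for the ladder and $v_*=1$ for the zigzag. For $0\le v\le v_*$ and $0\le x<1$, the *mechanical word*
$$\varepsilon^{v,x}_k=\lfloor x+kv\rfloor-\lfloor x+(k-1)v\rfloor$$
is admissible. A word is *balanced* if the sums of any two blocks of equal length differ by at most $1$. A balanced bi-infinite word in which the frequency of $1$ is irrational is *Sturmian*. We use a theorem of Morse and Hedlund [10]: a uniformly recurrent balanced word of frequency $v$ has the same finite blocks as each $\varepsilon^{v,x}$.

**Proposition 5.2.** *There is a continuous function $\omega:J\to[0,v_*]$ such that, in every optimal path,*
$$|W_k(j)-k\omega(\lambda)|\le2. \tag{5.1}$$
*Each $\varepsilon^{\omega(\lambda),x}$ is the word of a bi-infinite optimal path. If $\omega(\lambda)$ is irrational, every bi-infinite optimal path has a Sturmian word.*

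*Proof.* By Proposition 4.3, the sums of two optimal words over the same block differ by at most $2$. Fix one bi-infinite optimal path. For its word, $\max_jW_k(j)$ is subadditive in $k$, $\min_jW_k(j)$ is superadditive, and the two differ by at most $2$. So the word has a uniform frequency $\omega(\lambda)$. Comparing any optimal path with the shifts of this one and averaging gives (5.1).

Let $\lambda_n\to\lambda$. Compactness and (5.1) give $\limsup|\omega(\lambda_n)-\omega(\lambda)|\le4/k$ for every $k$. Thus $\omega$ is continuous.

Suppose a bi-infinite optimal word is not balanced. Then some $W_k$ takes three values $m-1,m,m+1$, and its increments have exactly one repeat. On one side of the repeat we have $W_k\le m$, and on the other side $W_k\ge m$. The mean of $W_k$ on each side is $k\omega$, so $k\omega=m$ and $\omega$ is rational. Also, a block of sum $m+1$ occurs but is absent from a half-line, so the word is not uniformly recurrent.

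This proves the last assertion. The bi-infinite optimal words form a nonempty compact shift-invariant set, which therefore contains a uniformly recurrent word. That word is balanced. By the theorem of Morse and Hedlund, its orbit closure contains every $\varepsilon^{\omega(\lambda),x}$. ∎

## 6. Computing the mean length

An admissible bi-infinite word determines edge lengths $d_i$ and angles $\tau_i$. We take $\tau_i=t_i$ in the ladder and $\tau_i=\lambda-2\pi\varepsilon_i$ in the zigzag. The arcs of an optimal path with this word satisfy
$$\alpha_i=\tfrac12(\tau_i+\eta_{i-1}+\eta_i),\qquad \eta_i=\arcsin\frac{f'(\alpha_i)+f'(\alpha_{i+1})}{d_i}. \tag{6.1}$$

Put $r=2/\sqrt{d^2-12}<1$ for the zigzag and $r=1/2$ for the ladder. By (2.1), the derivatives of $\eta_i$ in $\alpha_i$ and $\alpha_{i+1}$ lie in $[0,r/2]$. Hence (6.1) is a fixed point equation for a contraction of ratio $r$ on bounded sequences. It has a unique bounded solution for every admissible word, optimal or not.

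Put $a_i=\alpha_i-\eta_i$ and $b_i=\alpha_i-\eta_{i-1}$. These angles sum to $\tau_i$, so they define a heading at each point. By (2.3), the resulting path has $i$th curve of length at most
$$\ell(a_i,b_{i+1})=d_i\cos\eta_i+f(\alpha_i)+f(\alpha_{i+1}).$$
For the word of an optimal path, we recover that path, and equality holds. Summing over the points $\mathbf x_i$ of cell $0$, define
$$E_\lambda(\varepsilon)=\sum_i\ell(a_i,b_{i+1}),\qquad \chi_\lambda(\varepsilon)=\sum_i\big(f'(\alpha_i)\,\dot\tau_i+\dot d_i\cos\eta_i\big),$$
where a dot denotes differentiation in $\lambda$.

For a function $F$ of admissible words, let $\|F\|$ be the least $C$ such that $|F|\le C$, and such that $|F(\varepsilon)-F(\varepsilon')|\le Cr^k$ whenever the words agree on $[-k,k]$.

Compare the solutions of (6.1) for two words. Wherever their data agree, the difference of the solutions at $i$ is at most $r$ times the largest of the differences at $i-1,i,i+1$. Iterating shows that each fixed $\alpha_i$ has bounded norm, uniformly in $\lambda$ and $S$. In particular, $\|E_\lambda\|$ and $\|\chi_\lambda\|$ are bounded uniformly in $\lambda$.

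Write
$$\langle F\rangle(v)=\int_0^1F(\varepsilon^{v,x})\,dx,\qquad \beta(\lambda,v)=\langle E_\lambda\rangle(v),\qquad \mu(\lambda)=\beta(\lambda,\omega(\lambda)).$$
For rational $v$, the integral is the average over the shifts of one periodic word. A *Farey interval of order $Q$* is an open interval between successive fractions in $[0,v_*]$ with denominators at most $Q$, where $Q\ge2$. The numbers
$$\delta_Q=\sum_{k\ge0,\ 2k+1>Q}(2k+2)^2r^{k-1}$$
tend to zero exponentially.

**Lemma 6.1.** *The function $\langle F\rangle$ has Lipschitz constant at most $\delta_0\|F\|$. On each Farey interval of order $Q$, it is the sum of an affine function and a function with Lipschitz constant at most $\delta_Q\|F\|$.*

*Proof.* Write $F=\sum_{k\ge0}F_k$, where $F_0+\dots+F_k$ is obtained by evaluating $F$ after setting all letters outside $[-k,k]$ to $0$. Then $|F_k|\le\|F\|r^{k-1}$.

The letters of $\varepsilon^{v,x}$ on $[-k,k]$ are determined by the position of $x$ among the $2k+2$ points $-jv\bmod1$, for $-k-1\le j\le k$. These points collide only when $v$ has denominator at most $2k+1$. Between such values of $v$, each arc which they cut out keeps its block of letters. Its length is affine in $v$, with slope at most $2k+1$ in absolute value.

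The function $\langle F_k\rangle$ is continuous by dominated convergence. It therefore has Lipschitz constant at most $(2k+2)^2\|F\|r^{k-1}$. It is affine on each Farey interval of order $Q\ge2k+1$. Sum over $k$. ∎

**Lemma 6.2.** *There is a constant $C$ such that every admissible path through $n$ consecutive cells has length at least $n\mu(\lambda)-C$. Moreover, $\omega(\lambda)$ minimises $\beta(\lambda,\cdot)$.*

*Proof.* Such a path can be substituted for the corresponding part of a bi-infinite optimal path at a bounded extra cost. We only need to reconnect its ends, after setting its first and last letters to $0$ in the case of the ladder. So that part of the optimal path is longer by at most a constant. Average over the optimal paths with words $\varepsilon^{\omega(\lambda),x}$ to obtain the first claim.

Apply the first claim to the paths given by (6.1) for the words $\varepsilon^{v,x}$, and average over $x$. This gives $n\beta(\lambda,v)\ge n\mu(\lambda)-C$ for every $n$. ∎

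For $v<v'$, put
$$\Delta_\lambda(v,v')=\frac{\beta(\lambda,v')-\beta(\lambda,v)}{v'-v}.$$

**Proposition 6.3.** *The function $\mu$ is Lipschitz. There is $c>0$ such that, whenever $\lambda<\lambda'$ and $v<v'$,*
$$\Delta_{\lambda'}(v,v')\le\Delta_\lambda(v,v')-c(\lambda'-\lambda). \tag{6.2}$$

*Proof.* For a periodic word, the solution of (6.1) is $C^1$ in $\lambda$ by the implicit function theorem. By Lemma 2.1, the derivative of $\sum\ell(a_i,b_{i+1})$ over a period is
$$\sum\big(f'(\alpha_i)(\dot a_i+\dot b_i)+\dot d_i\cos\eta_i\big).$$
Hence
$$\beta(\lambda',v)-\beta(\lambda,v)=\int_\lambda^{\lambda'}\langle\chi_z\rangle(v)\,dz$$
for rational $v$, and by continuity for all $v$. It follows that $\mu=\min_v\beta(\cdot,v)$ is Lipschitz. It remains to prove that
$$\langle\chi_\lambda\rangle(v')-\langle\chi_\lambda\rangle(v)\le-c(v'-v). \tag{6.3}$$

*The ladder.* The derivative $\dot\tau_i$ is $O(1/S)$ and depends only on neighbouring letters. By (6.1), $\|1-\cos\eta_i\|=O(1/S^2)$ for the edges of cell $0$. The derivative of the length of the rung does not depend on the word. That of the following link is $(4/5+O(1/S))(1-\varepsilon_0-\varepsilon_1)$. Thus $\chi_\lambda$ is the sum of a constant, the function $-\frac45(\varepsilon_0+\varepsilon_1)$, and a function of norm $O(1/S)$. Since $\langle\varepsilon_k\rangle(v)=v$, Lemma 6.1 gives (6.3) with $c=1$ for large $S$.

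*The zigzag.* Here $\chi_\lambda=f'(\alpha_0)$. Fix $x$, and let $\alpha,\alpha'$ solve (6.1) for $\varepsilon=\varepsilon^{v,x}$ and $\varepsilon'=\varepsilon^{v',x}$. Put $u=\alpha'-\alpha$. By the mean value theorem, $\eta_i'-\eta_i$ is a combination of $u_i$ and $u_{i+1}$ with coefficients in $[0,r/2]$. Therefore
$$u=-\pi(\varepsilon'-\varepsilon)+Mu,$$
where $M$ is a nonnegative tridiagonal matrix with all row and column sums at most $r$.

Let $(G_j)$ be row $0$ of $\sum_{n\ge0}M^n$. It is nonnegative and summable, with $G_0\ge1$, and
$$u_0=-\pi\sum_jG_j(\varepsilon_j'-\varepsilon_j).$$
For $j\ne0$ we have $G_j=(GM)_j\le r\max\{G_{j-1},G_j,G_{j+1}\}$. Taking suprema over half-lines gives $G_{j+1}\le rG_j$ and $G_{-j-1}\le rG_{-j}$ for $j\ge0$. By its level sets, $G$ is thus a nonnegative combination of indicators of finite intervals containing $0$. The interval $\{0\}$ has weight at least $1-r$.

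For $j,k\ge0$, the sum of $\varepsilon^{v,x}$ over $[-j,k]$ is $\lfloor x+kv\rfloor-\lfloor x-(j+1)v\rfloor$. This is nondecreasing in $v$. Consequently
$$\alpha_0'-\alpha_0\le-\pi(1-r)(\varepsilon_0'-\varepsilon_0)\le0.$$

For $v\le x<v'$ we have $\varepsilon_0=0$ and $\varepsilon_0'=1$. Then (6.1) gives $\alpha_0>-\pi/2$ and $\alpha_0'<\pi/2$. So $[\alpha_0',\alpha_0]$ meets $[-\pi,\pi]$ in an interval of length at least $\min\{\pi/2,\pi(1-r)\}$. As $f'$ is continuous and strictly increasing there, $f'(\alpha_0)-f'(\alpha_0')\ge c$ for some $c=c(d)>0$. For all other $x$, this difference is nonnegative. Integrating over $x$ proves (6.3). ∎

## 7. The devil's staircase

**Theorem 7.1.** *Consider the ladder with any sufficiently large $S$, or the zigzag with any $d>4$. There is a continuous nondecreasing surjection $\omega:J\to[0,v_*]$ with the following properties.*

1. *In every shortest path through finitely many consecutive cells, the sum of any $k$ consecutive letters differs from $k\omega(\lambda)$ by at most $2$.*
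2. *If $\omega(\lambda)$ is irrational, every bi-infinite optimal path has a Sturmian word. In particular, no bi-infinite limit of shortest paths is periodic.*
3. *Every irrational value in $[0,v_*]$ is taken at exactly one parameter. Every rational value is taken on an interval of positive length.*
4. *The parameters at which $\omega$ is not locally constant form a Cantor set of Hausdorff dimension zero.*

*Proof.* Continuity, (1) and (2) are contained in Proposition 5.2.

*The extreme values.* For the ladder, Lemma 4.4 gives $\omega=0$ near the left end of $J$ and $\omega=1/2$ near the right end. For the zigzag, $|\tau_k|<2\pi$ excludes the letter $1$ at $\lambda=0$ and the letter $0$ at $\lambda=2\pi$. By compactness and shift invariance, the same exclusions hold for bi-infinite optimal paths at nearby parameters. So $\omega$ is surjective, and both extreme values have plateaus.

*Monotonicity.* Suppose that $\lambda<\lambda'$ and $v=\omega(\lambda')<\omega(\lambda)=v'$. Lemma 6.2 gives $\Delta_\lambda(v,v')\le0\le\Delta_{\lambda'}(v,v')$, contrary to (6.2).

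*The irrational values.* Below, $C$ denotes constants independent of $Q$. Suppose that $\omega(\lambda)$ lies in a Farey interval $(v,v')$ of order $Q$. Then $\beta(\lambda,\cdot)$ has an interior minimum there. So the slope of its affine part in Lemma 6.1 is at most $C\delta_Q$ in absolute value, and $|\Delta_\lambda(v,v')|\le2C\delta_Q$. By (6.2), with a new constant,
$$\operatorname{diam}\,\omega^{-1}\big((v,v')\big)\le C\delta_Q. \tag{7.1}$$
Letting $Q\to\infty$ shows that each irrational value is taken only once.

If $\omega$ is not locally constant at $\lambda$, it takes irrational values arbitrarily near $\lambda$. So the set in (4) is covered by the closures of the sets in (7.1), of which there are at most $Q^2$. Since $Q^2\delta_Q^{\,\kappa}\to0$ for every $\kappa>0$, it has Hausdorff dimension zero. It is closed and nonempty, and by the continuity of $\omega$ it has no isolated points. This proves (4).

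*The rational values.* Let $0<p/q<v_*$, and suppose that $\omega$ takes the value $p/q$ only at $\lambda_0$. For large $Q$, put $n=2qQ$ and choose $\lambda^\pm$ with $\omega(\lambda^\pm)=p/q\pm1/n$. The two Farey intervals of order $Q$ adjacent to $p/q$ have length at least $1/(qQ)$, so they contain these values. The closures of their preimages contain $\lambda_0$. Thus (7.1) gives
$$|\lambda^\pm-\lambda_0|\le C\delta_Q.$$

Let $\gamma^\pm$ be optimal paths for $\lambda^\pm$ with mechanical words. The words have period $n$. So do the paths, since the solution of (6.1) is unique. Their lengths per period are $n\mu(\lambda^\pm)$.

Some block of $q$ letters of $\gamma^+$ has sum at least $p+1$, and some block of $q$ letters of $\gamma^-$ has sum at most $p-1$. Shift the paths so that these blocks occupy cells $1,\dots,q$. As $Q\to\infty$ along a subsequence, the paths converge to two optimal paths for $\lambda_0$. Their words have a repeat within these cells. By the proof of Proposition 4.3, the limit paths admit a splice there, which saves some length $2\theta>0$.

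Transfer $\gamma^\pm$ to the point set with parameter $\lambda_0$, keeping their orders and headings. This changes the length of each curve by at most $C\delta_Q$. For large $Q$ in the subsequence, the transferred paths can be spliced in cells $1,\dots,q$ with a saving of at least $\theta$. Indeed, we may use the interior headings of the limiting splice and appeal to the continuity of $L$.

Make this splice once in every $n$ cells. We obtain two admissible paths for $\lambda_0$ whose combined length per $n$ cells is at most
$$n\mu(\lambda^+)+n\mu(\lambda^-)+Cn\delta_Q-\theta\ \le\ 2n\mu(\lambda_0)+C'n\delta_Q-\theta.$$
Since $n\delta_Q\to0$, this is less than $2n\mu(\lambda_0)$ for large $Q$. Over many periods, this contradicts Lemma 6.2. Hence $p/q$ is taken at two parameters, and by monotonicity on the interval between them. ∎

*Remark.* Reflecting the zigzag shows that $\omega(2\pi-\lambda)=1-\omega(\lambda)$. As a zigzag is folded from a straight line, at $\lambda=0$, to a doubled segment, at $\lambda=\pi$, the proportion of flipped corners therefore rises from $0$ to $1/2$. It pauses at every fraction on the way, although all the corners are congruent.

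## 8. A generalisation to other periodic sequences

The bound on the distribution of flips does not depend on the shape of the zigzag.

**Proposition 8.1.** *Suppose that the edge lengths $d_i>4$ and the angles $t_i$ of a sequence of points have period $p$. There is a number $\omega$, depending continuously on these $2p$ quantities, with the following property. In every shortest path which visits consecutive points of the sequence in order, the sum of the flip numbers at any $kp$ consecutive interior points differs from $k\omega$ by at most $2$.*

*Proof.* Since $|\tau_i|<2\pi$, the flip numbers of two paths in equilibrium differ by at most $1$ at each point. The zigzag case of Proposition 4.3 uses nothing further about the points. So the differences $\nu_i'-\nu_i$ for two optimal paths have at most one repeat. The compactness property of Section 4 also holds unchanged. Now apply the first two paragraphs of the proof of Proposition 5.2 to the sums $\nu_{j+1}+\dots+\nu_{j+kp}$, using shifts by multiples of $p$. ∎

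We do not claim that this frequency is monotone along other families of periodic sequences. We have also not determined the least scale $S$ at which the ladder exhibits its staircase.
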